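\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\By}{{\boldsymbol{y}}}
\newcommand{\Bn}{{\boldsymbol{n}}}
\newcommand{\Pd}{\mathcal{P}_d}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\bbT}{\mathbb{T}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\DtN}{DtN}
\DeclareMathOperator{\Abs}{Abs}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{An elementary proof of neural network approximation rates for point values in stochastic interface problems}
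\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the value at a fixed point of the solution to an elliptic or Helmholtz interface problem, as a function of a parameter $\By\in[-1,1]^d$ that determines the interface. This function is in general not smooth where the interface passes through the point. Scarabosio showed that, for data of smoothness $\beta$, it is approximated to accuracy $\eps$ in $L^2$ by ReLU networks of fixed depth with $O(\eps^{-2(d-1)/\beta})$ quantized weights. We give a direct proof that needs neither Schauder estimates at the interface nor the approximation theory of piecewise smooth functions. The parameter space is cut into dyadic slabs, on each of which the point value is uniformly smooth after rescaling, and one network per slab is built by hand. The argument requires fewer assumptions and gives $O(\eps^{-d/\beta})$ weights.
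\end{abstract}

\section{Introduction}

When the interface between two materials is uncertain, a sensor placed near it lies in one material for some realizations and in the other material for the rest. Its reading $q(\By)$ is then a non-smooth function of the shape parameter $\By\in\Pd=[-1,1]^d$, and polynomial methods converge slowly \cite{S17}. Scarabosio \cite{S21} proposed ReLU networks as surrogates for $q$. Her main theoretical result \cite[Cor.~3.7 and 3.8]{S21} concerns an elliptic interface problem and a Helmholtz transmission problem with data of smoothness $\beta$. It provides a uniformly bounded network with $L^2$-error at most $\eps$ and with at most
\begin{equation}\label{eq:old}
(4+\lceil\log\beta\rceil)\Big(12+\frac{3\beta}{d}\Big)\ \text{ layers}\qquad\text{and}\qquad c\,\eps^{-2(d-1)/\beta}\ \text{ nonzero quantized weights}.
\end{equation}

The proof in \cite{S21}, which is the only one we know of, first shows that $q$ is of class $C^\beta$ on both sides of a hyperplane, up to that hyperplane. This step combines shape holomorphy on a nominal configuration \cite{HPS,HSSS}, fractional Sobolev regularity for discontinuous coefficients, and Schauder estimates of all orders adapted to transmission conditions \cite{S17}. The second step applies the theorem of Petersen and Voigtlaender on piecewise smooth functions \cite[Cor.~3.7]{PV}, which is built on the approximation of horizon functions and of sets with smooth boundary. More recent expression rates for shape-to-solution maps \cite{HS} rest on holomorphy of the pulled-back solution, a property that $q$ does not inherit.

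Our starting point is that regularity up to the hyperplane is not needed for an $L^2$-estimate. Consider the parameters for which the interface passes at distance about $\delta$ from the sensor, and stretch this slab to unit thickness. In the new coordinates, \emph{each point of the interface moves at a speed bounded by a multiple of its distance from the sensor}. This inequality gives bounds on the derivatives of the point value that do not depend on $\delta$. Thin slabs contribute little to the error, so they can be approximated coarsely, and both the error and the cost become geometric series. Every network is obtained from one building block, which approximates the modulus of a complex number by folding the plane.

Several ingredients are borrowed. Dyadic refinement towards a singular set is standard in $hp$-approximation and was applied to ReLU networks in \cite{MOPS}. Pulling back the equation and expanding in a Neumann series is the usual route to shape holomorphy \cite{HS,HSSS}; here the pullback is chosen to fix the sensor. The smooth dependence of layer potentials on their support is studied in \cite{LR}. The scheme of local Taylor polynomials, shared monomials and cutoffs comes from \cite{Yar,PV}, and the rounding of weights from \cite[Lemma~3.7]{BGKP}. Folding was used for the Euclidean norm by Ben-Tal and Nemirovski \cite{BN}, and for ReLU networks by Telgarsky \cite{Tel}. We prove what we need of all these. Only classical facts on the Laplace and Helmholtz operators with constant coefficients, and standard functional analysis, are quoted.

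This note thus offers: (1) a short, self-contained proof of \eqref{eq:old}; (2) the exponent $d/\beta$ in place of $2(d-1)/\beta$, with less smoothness of the interface and without nontrapping or contrast conditions; (3) a treatment of two points not discussed in \cite{S21}, namely that the pullback of a non-analytic source need not be holomorphic in $\By$, and that the field amplitude need not be smooth where the field vanishes.

Section~\ref{sec:pde} sets up the two model problems and proves the estimates on slabs. Section~\ref{sec:nn} constructs the networks and contains the main result, Theorem~\ref{thm:main}. Section~\ref{sec:concl} concludes.

\section{Stochastic interface problems}\label{sec:pde}

Subsections~\ref{ssec:interface} and \ref{ssec:models} recall the setting of \cite{S21} and give two a priori bounds. The slabs are introduced in Subsection~\ref{ssec:slabs}, and in Subsection~\ref{ssec:dep} we estimate the point value on them.

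\subsection{Parametrization of the interface}\label{ssec:interface}

We identify $\bbR^2$ with $\bbC$ and write $\bbT=\bbR/2\pi\mathbb{Z}$. For $\By\in\Pd$, the interface $\Gamma(\By)$ is the curve
\[
z_\By(\varphi)=r(\By;\varphi)e^{\ii\varphi},\qquad r(\By;\varphi)=r_0(\varphi)+\sum_{j=1}^d b_jy_j\psi_j(\varphi),\qquad\varphi\in\bbT,
\]
where $\psi_{2j-1}(\varphi)=\sin j\varphi$ and $\psi_{2j}(\varphi)=\cos j\varphi$. It encloses a domain $D_i(\By)$ with outer normal $\Bn$. The ambient domain $D$ is $(-1,1)^2$ for the elliptic problem and an open disc for the Helmholtz problem. The following is assumed throughout.

\begin{assumption}\label{ass}
The radius $r_0\in C^1(\bbT)$ is positive, $\sum_{j\geq1}|b_j|\leq\frac12\min r_0$, and $\Gamma(\By)\subset D$ for all $d$ and all $\By\in\Pd$.
\end{assumption}

\subsection{Model problems}\label{ssec:models}

Given $\alpha_i,\kappa_i,\kappa_o>0$, let $(\alpha_\By,\kappa_\By)$ equal $(\alpha_i,\kappa_i)$ in $D_i(\By)$ and $(1,\kappa_o)$ outside.

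\medskip
\textbf{Elliptic interface problem}: for real $f\in L^2(D)$, find $u=u(\By;\cdot)\in X:=H^1_0(D)$ such that
\begin{equation}\label{eq:ell}
a_\By(u,v):=\int_D\alpha_\By\nabla u\cdot\nabla v=\int_Dfv\qquad\text{for all }v\in X.
\end{equation}

\textbf{Helmholtz transmission problem}: find $u=u(\By;\cdot)\in X:=H^1(D;\bbC)$ such that
\begin{equation}\label{eq:helm}
a_\By(u,v):=\int_D\big(\alpha_\By\nabla u\cdot\nabla\bar v-\kappa_\By^2u\bar v\big)-\langle\DtN u,v\rangle=\langle g_{\rm inc},v\rangle\qquad\text{for all }v\in X.
\end{equation}
The brackets denote the duality on $\partial D$, and $g_{\rm inc}=\partial_{|x|}u_{\rm inc}-\DtN u_{\rm inc}$ is determined by the incident plane wave. The Dirichlet-to-Neumann map for radiating solutions with wavenumber $\kappa_o$ is bounded from $H^{1/2}(\partial D)$ to $H^{-1/2}(\partial D)$ and satisfies (see \cite[Sect.~3]{MS})
\begin{equation}\label{eq:dtn}
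\re\langle\DtN v,v\rangle\leq0,\qquad \im\langle\DtN v,v\rangle>0\quad\text{unless }v|_{\partial D}=0.
\end{equation}

We fix $x_0\in D$. The quantity of interest is $q(\By)=u(\By;x_0)$ for \eqref{eq:ell} and $q(\By)=|u(\By;x_0)|$ for \eqref{eq:helm}. Point values are controlled by Morrey's estimate in the plane. We include Widman's proof \cite{Wid} to make clear that complex coefficients are allowed.

\begin{lemma}\label{lem:morrey}
Let $A\in L^\infty(D;\bbC^{2\times2})$ satisfy $|A|\leq\Lambda$ and $\re(A\zeta\cdot\bar\zeta)\geq|\zeta|^2/\Lambda$ for all $\zeta\in\bbC^2$. If $v\in H^1(D)$ and $g=\nabla\cdot(A\nabla v)\in L^2(D)$, then $v$ is continuous. On each compact subset of $D$ we have $|v|\leq C(\|v\|_{H^1}+\|g\|_{L^2})$, where $C$ depends only on $\Lambda$, $D$ and the subset.
\end{lemma}

\begin{proof}
Assume $\|v\|_{H^1}+\|g\|_{L^2}=1$. For concentric discs $B_s\subset B_{2s}\subset D$, put $E(s)=\int_{B_s}|\nabla v|^2$. Test the equation with $\chi^2(v-v_s)$, where $v_s$ is the mean of $v$ over $B_{2s}\setminus B_s$ and $\chi$ is a cutoff between the two discs with $|\nabla\chi|\leq2/s$. Poincar\'e's inequality gives $E(s)\leq C(E(2s)-E(s))+Cs$, hence $E(s)\leq\frac{C}{C+1}E(2s)+s$. By iteration $E(s)=O(s^{2\mu})$ for some $\mu>0$, locally uniformly in the center. By Poincar\'e's inequality again, the means of $v$ over $B_s$ and $B_{2s}$ differ by $O(s^\mu)$. These means therefore converge locally uniformly along $s=2^{-j}$, which gives both claims.
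\end{proof}

\begin{lemma}\label{lem:stab}
In both problems, the operator $X\to X^*$ defined by $a_\By$ has an inverse whose norm is bounded independently of $\By$ and $d$. Consequently,
\begin{equation}\label{eq:B}
B_0:=\sup_{d}\,\sup_{\By\in\Pd}|u(\By;x_0)|<\infty.
\end{equation}
\end{lemma}

\begin{proof}
For \eqref{eq:ell} use the Lax--Milgram lemma. For \eqref{eq:helm} the operator is a compact perturbation of a coercive one, by \eqref{eq:dtn}. It is thus enough to rule out sequences with $\|v_n\|_{X}=1$ and $\|a_{\By_n}(v_n,\cdot)\|_{X^*}\to0$. Pad the $\By_n$ with zeros. Along a subsequence, $v_n\rightharpoonup v$ and $\By_n\to\By\in[-1,1]^\bbN$ coordinatewise. The radii converge uniformly, so the coefficients converge off the null set $\Gamma(\By)$, and $a_\By(v,\cdot)=0$.

From $\im a_\By(v,v)=0$ we get $v|_{\partial D}=0$, so the extension of $v$ by zero solves the equation in $\bbR^2$. It is analytic in the connected exterior of $\Gamma(\By)$, and hence vanishes there. But then $\alpha_i\Delta v+\kappa_i^2v=0$ in all of $\bbR^2$, and $v=0$ by analyticity. Thus $v_n\to0$ in $L^2$, and $\re a_{\By_n}(v_n,v_n)\to0$ forces $\nabla v_n\to0$ in $L^2$, a contradiction. Lemma~\ref{lem:morrey} now yields \eqref{eq:B}.
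\end{proof}

\subsection{Dyadic slabs in the parameter space}\label{ssec:slabs}

From now on $d\geq2$ and $\beta=k+\gamma$ are fixed, with $k\geq1$ an integer and $\gamma\in(0,1)$. Constants, including those implied by $\lesssim$ and $O(\cdot)$, may depend on $d$, $\beta$, $x_0$, the data and the order of a derivative. They never depend on the parameter, the slab, the angle or the accuracy.

Write $x_0=|x_0|e^{\ii\varphi_0}$ and define the affine function
\[
t(\By)=r(\By;\varphi_0)-|x_0|,\qquad\text{so that}\qquad z_\By(\varphi_0)=x_0+t(\By)e^{\ii\varphi_0}.
\]
The point $x_0$ lies inside, on or outside $\Gamma(\By)$ according as $t>0$, $t=0$ or $t<0$. Suppose first that $t$ is not constant. After relabeling, it depends on $y_1$. With $t_*=\max_{\Pd}|t|$, we define for $\delta\in\{\pm1,\pm\frac12,\pm\frac14,\dots\}$ the affine coordinates $\xi$ and the slab $S_\delta$ by
\[
\xi=\Big(\frac{4t(\By)}{\delta t_*}-3,\,y_2,\dots,y_d\Big),\qquad
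S_\delta=\Big\{\By\in\Pd:\ \frac12\leq\frac{t(\By)}{\delta t_*}\leq1\Big\}=\big\{\By\in\Pd:\ \xi\in[-1,1]^d\big\}.
\]
Slabs of volume zero are discarded. If $t$ is constant, we use the single slab $S_1=\Pd$ with $\xi=\By$. In either case the slabs are convex and partition $\Pd$ up to a null set. On $S_\delta$, the function $t$ keeps its sign and varies by a factor of at most two, and
\begin{equation}\label{eq:coords}
|\partial_{\xi_j}t|\leq|t|,\qquad|\partial_{\xi_j}\By|\lesssim1,\qquad|\det(\partial\By/\partial\xi)|\lesssim|\delta|.
\end{equation}
H\"older norms on $S_\delta$ are always taken with respect to $\xi$. The next lemma contains all the geometry we use.

\begin{lemma}\label{lem:geom}
For $\By\in S_\delta$ and $s=|\varphi-\varphi_0|\leq\pi$,
\begin{equation}\label{eq:key}
|\partial_{\xi_j}z_\By(\varphi)|\ \lesssim\ |t|+s\ \lesssim\ |z_\By(\varphi)-x_0|.
\end{equation}
Moreover, $|\varphi-\theta|\lesssim|z_\By(\varphi)-z_\By(\theta)|$ for $\By\in\Pd$ and $|\varphi-\theta|\leq\pi$.
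\end{lemma}

\begin{proof}
By \eqref{eq:coords}, $\partial_{\xi_j}z_\By$ is uniformly Lipschitz in $\varphi$ and has modulus at most $|t|$ at $\varphi_0$. This is the first inequality. Since $r\geq\frac12\min r_0$, the distance from $z_\By(\varphi)$ to the ray of angle $\theta$ is $\gtrsim|\varphi-\theta|$. This gives the last claim, and also $s\lesssim|z_\By(\varphi)-x_0|$. Finally, $|t|=|z_\By(\varphi_0)-x_0|\leq|z_\By(\varphi)-x_0|+Cs$.
\end{proof}

\subsection{Parameter dependence of the point value on a slab}\label{ssec:dep}

For the Helmholtz problem, \eqref{eq:key} lets us move the interface while $x_0$ stays in place.

\begin{proposition}\label{prop:helm}
The solution to \eqref{eq:helm} satisfies $\|u(\cdot;x_0)\|_{C^{k,\gamma}(S_\delta)}\lesssim1$.
\end{proposition}

\begin{proof}
Fix $\By^*\in S_\delta$, with coordinates $\xi^*$. For $j=1,\dots,d$, define an $\bbR^2$-valued field by
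\[
V_j(z_{\By^*}(\varphi))=\partial_{\xi_j}z_\By(\varphi)\quad\text{on }\Gamma(\By^*),\qquad V_j=0\quad\text{on }\{x_0\}\cup(\bbR^2\setminus D).
\]
By Lemma~\ref{lem:geom}, and because the interfaces stay in a compact subset of $D$, this field is well defined and has Lipschitz constant $O(1)$. Extend it componentwise to $\bbR^2$ with Lipschitz constant $O(1)$.

For $\zeta\in\bbR^d$ with $|\zeta|$ below a small constant, $\Phi_\zeta=\mathrm{id}+\sum_j\zeta_jV_j$ is a bi-Lipschitz homeomorphism of the plane that fixes $x_0$ and every point outside $D$. If $\By\in S_\delta$ has coordinates $\xi^*+\zeta$, then $\Phi_\zeta\circ z_{\By^*}=z_\By$, because $z_\By$ is affine in $\xi$. So $\Phi_\zeta$ maps $D_i(\By^*)$ onto $D_i(\By)$. The function $\hat u_\zeta=u(\By;\cdot)\circ\Phi_\zeta$ therefore satisfies $\hat u_\zeta(x_0)=u(\By;x_0)$, and it solves \eqref{eq:helm} with $\alpha_\By$ and $\kappa_\By^2$ replaced by
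\[
\alpha_{\By^*}\,J_\zeta^{-1}J_\zeta^{-\top}\det J_\zeta\quad\text{and}\quad\kappa_{\By^*}^2\det J_\zeta,\qquad\text{where }J_\zeta=I+\sum_j\zeta_jDV_j.
\]
These coefficients extend holomorphically, with values in $L^\infty$, to small $\zeta\in\bbC^d$, and they differ by $O(|\zeta|)$ from those at $\zeta=0$. By Lemma~\ref{lem:stab} and a Neumann series, the solution $\hat u_\zeta\in H^1(D)$ is holomorphic and $O(1)$ on a complex ball $|\zeta|<c$, with $c$ independent of $\By^*$ and $\delta$. By Lemma~\ref{lem:morrey}, its means over small discs around $x_0$ are uniformly bounded holomorphic functions of $\zeta$ that converge to $\hat u_\zeta(x_0)$. Hence $\hat u_\zeta(x_0)$ is holomorphic and $O(1)$ as well. Cauchy's estimates now bound the $\xi$-derivatives of $u(\cdot;x_0)$ of every order at $\By^*$, and the claim follows since $S_\delta$ is convex.
\end{proof}

In the elliptic problem, composing a source of finite smoothness with $\Phi_\zeta$ would cost derivatives. We use Green's formula instead, in which $f$ enters only through a fixed potential.

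\begin{proposition}\label{prop:ell}
Assume that
\begin{equation}\label{eq:data}
r_0\in C^{1,\gamma}(\bbT)\qquad\text{and}\qquad f\in C^{\max\{k-2,0\},\gamma}(\overline D).
\end{equation}
Then the solution to \eqref{eq:ell} satisfies $\|u(\cdot;x_0)\|_{C^{k,\gamma}(S_\delta)}\lesssim1$.
\end{proposition}

\begin{proof}
\emph{Green's formula.} The Dirichlet Green function of $D$ is $G(x,z)=-\frac1{2\pi}\log|x-z|+H(x,z)$, with $H\in C^\infty(D\times D)$. The solution $w\in H^1_0(D)$ of $-\Delta w=f$ lies in $C^{k,\gamma}_{\rm loc}(D)$, by interior regularity for Poisson's equation \cite[Ch.~4]{GT}. For $g\in C_c^\infty(D\setminus\Gamma(\By))$, test \eqref{eq:ell} with the solution $v\in H^1_0(D)$ of $-\Delta v=g$. Integration by parts in $D_i(\By)$ gives
\[
\int_D\alpha_\By ug+(\alpha_i-1)\int_{\Gamma(\By)}u\,\partial_\Bn v=\int_Dwg.
\]
The trace $\phi_\By=u(\By;\cdot)\circ z_\By$ is continuous by Lemma~\ref{lem:morrey}. As $g$ is arbitrary, for $x\in D\setminus\Gamma(\By)$ we obtain
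\begin{equation}\label{eq:green}
\alpha_\By(x)\,u(\By;x)+(\alpha_i-1)\int_\bbT K_\By(x,\varphi)\,\phi_\By(\varphi)\dd\varphi=w(x),
\end{equation}
with the double layer kernel
\[
K_\By(x,\varphi)=-\frac1{2\pi}\im\frac{z_\By'(\varphi)}{z_\By(\varphi)-x}+\nabla_zH(x,z_\By(\varphi))\cdot\big(-\ii z_\By'(\varphi)\big).
\]
On a $C^{1,\gamma}$ curve, a double layer potential with continuous density equals the mean of its two one-sided limits \cite[\S15]{Mir}. So \eqref{eq:green} also holds for $x\in\Gamma(\By)$, if we set $\alpha_\By=\frac12(1+\alpha_i)$ there.

\emph{The kernel.} We claim that, on $S_\delta$, for every multi-index $\nu$ and $0<s=|\varphi-\varphi_0|\leq\pi$,
\begin{equation}\label{eq:kernel}
|\partial_\xi^\nu K_\By(x_0,\varphi)|\lesssim s^{\gamma-1}+\frac{|t|}{t^2+s^2}.
\end{equation}
The term containing $H$ has bounded derivatives. For the other term put $Z=z_\By(\varphi)-x_0$. This is affine in $\xi$, so \eqref{eq:key} gives $|\partial_\xi^\nu(1/Z)|\lesssim1/(|t|+s)$, which proves \eqref{eq:kernel} for $s\leq|t|$. For $s>|t|$ we use $\im(z_\By'/Z)=\im(W/Z)$, where
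\[
W=z_\By'(\varphi)-\frac{Z}{\varphi-\varphi_0}=\Big(z_\By'(\varphi)-\frac{z_\By(\varphi)-z_\By(\varphi_0)}{\varphi-\varphi_0}\Big)-\frac{te^{\ii\varphi_0}}{\varphi-\varphi_0}.
\]
The function $W$ is affine in $\xi$, and $|W|+|\partial_{\xi_j}W|\lesssim s^\gamma+|t|/s$ by \eqref{eq:data} and \eqref{eq:coords}. Leibniz' rule completes the proof of \eqref{eq:kernel}. The same computation applies to $Z=z_\By(\varphi)-z_\By(\theta)$, with $\By$, $\theta$ and $0$ in place of $\xi$, $\varphi_0$ and $t$, since $|\partial_{y_j}Z|\lesssim|\varphi-\theta|\lesssim|Z|$. It gives
\begin{equation}\label{eq:kernel2}
\big|\partial_\By^\nu\big[K_\By(z_\By(\theta),\varphi)\big]\big|\lesssim|\varphi-\theta|^{\gamma-1},\qquad\By\in\Pd,\quad0<|\varphi-\theta|\leq\pi.
\end{equation}

\emph{The trace.} On the interface, \eqref{eq:green} reads $\mathcal{B}_\By\phi_\By=w\circ z_\By$, where $\mathcal{B}_\By$ is $\frac12(1+\alpha_i)I$ plus an integral operator on $C(\bbT)$. Its kernel is continuous off the diagonal. By \eqref{eq:kernel2}, the integral operator is compact and is a $C^\infty$ function of $\By$ in the operator norm. In particular $\mathcal{B}_\By$ has closed range and index zero.

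The operator $\mathcal{B}_\By$ does not depend on $f$. Applying \eqref{eq:green} to the sources $-\Delta\tilde w$ with $\tilde w\in C_c^\infty(D)$, we see that its range contains all the functions $\tilde w\circ z_\By$, and these are dense in $C(\bbT)$. Hence $\mathcal{B}_\By$ is invertible, and $\By\mapsto\mathcal{B}_\By^{-1}$ is smooth on the compact set $\Pd$. Since $z_\By$ is affine in $\By$ and $w\in C^{k,\gamma}_{\rm loc}(D)$, the map $\By\mapsto\phi_\By=\mathcal{B}_\By^{-1}(w\circ z_\By)$ belongs to $C^{k,\gamma}(\Pd;C(\bbT))$.

Now take $x=x_0$ in \eqref{eq:green}. On $S_\delta$, the factor $\alpha_\By(x_0)$ is constant, and the $C^{k,\gamma}$-norm of $\phi_\By$ with respect to $\xi$ is $O(1)$ by \eqref{eq:coords}. The right-hand side of \eqref{eq:kernel} has integral $O(1)$ over $\bbT$. Differentiation under the integral sign finishes the proof.
\end{proof}

\section{Deep neural network surrogates}\label{sec:nn}

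Subsection~\ref{ssec:prelim} fixes the terminology and builds a network for one slab. In Subsection~\ref{ssec:main} these networks are added up.

\subsection{Preliminaries and elementary networks}\label{ssec:prelim}

A \emph{network with $L$ layers} is a composition of $L$ affine maps, with $\rho(x)=\max\{x,0\}$ applied componentwise between consecutive ones. We use one symbol for a network and the function it realizes. Its \emph{weights} are the coefficients of the affine maps, and its \emph{size} is the number of nonzero weights. Weights are \emph{$(\sigma,\eps)$-quantized} if they lie in $[-\eps^{-\sigma},\eps^{-\sigma}]\cap2^{-\sigma\lceil\log_2(1/\eps)\rceil}\mathbb{Z}$.

As in \cite[Sect.~2]{PV}, we compose networks by inserting $x=\rho(x)-\rho(-x)$ between them. The numbers of layers then add, the total size at most doubles, and each nonzero weight is, up to sign, a weight of one of the two networks. The same identity adds layers to a network. Networks of equal depth can be run in parallel or summed, and the resulting size is at most the sum of their sizes. We set
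\[
m=\lceil\beta/d\rceil,\qquad L_0=2m+2,\qquad n=\lceil\log_2\beta\rceil.
\]

\begin{lemma}\label{lem:abs}
For $\eta\in(0,1]$ there is a network $\Abs_\eta:\bbC\to\bbR$ with $L_0$ layers, size $O(\eta^{-d/\beta})$ and weights of modulus $O(1)$, such that $\big|\Abs_\eta(z)-|z|\big|\leq5\eta^2|z|$ for all $z\in\bbC$.
\end{lemma}

\begin{proof}
Let $N=\lceil\eta^{-d/\beta}\rceil$. Cut a sector $\{0\leq\arg z\leq\theta\}$, with $\theta\leq\pi$, into $N$ equal sectors, and fold it like a fan onto the first of them. The folding map preserves $|z|$. On successive sectors it is alternately a rotation and a reflection, and two neighboring ones agree on their common ray. It can thus be written as
\[
z\mapsto z+\sum_{j=1}^{N-1}c_j\,\rho\big(\im(e^{-\ii j\theta/N}z)\big),\qquad c_j\in\bbC,\quad|c_j|\leq2,
\]
which is a network with two layers and size $O(N)$. Start with the two-layer network $z\mapsto\re z+\ii|\im z|$, which maps into the sector with $\theta=\pi$, and fold $m$ times. The result has modulus $|z|$ and argument between $0$ and $\pi N^{-m}\leq\pi\eta$. Its real part differs from $|z|$ by at most $\frac12\pi^2\eta^2|z|$.
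\end{proof}

The same network multiplies. Indeed $|1+\ii\sqrt\eta\,x|=1+\frac12\eta x^2+O(\eta^2)$ for bounded real $x$, so that for bounded real $a$ and $b$
\begin{equation}\label{eq:mult}
\frac{\Abs_\eta\big(1+\ii\sqrt\eta\,(a+b)\big)-\Abs_\eta\big(1+\ii\sqrt\eta\,(a-b)\big)}{2\eta}=ab+O(\eta).
\end{equation}

\begin{lemma}\label{lem:smooth}
Let $S\subset[-1,1]^d$ be closed and convex with nonempty interior, let $\|g\|_{C^{k,\gamma}(S)}\leq1$ and let $\eta\in(0,1]$. There is a network $\tilde g$ with $nL_0+2$ layers, size $O(\eta^{-d/\beta})$ and weights of modulus at most $(2/\eta)^C$, which vanishes outside $(-1,1)^d$ and satisfies $\|\tilde g-g\|_{L^2(S)}\lesssim\eta$. The constants depend only on $d$ and $\beta$.
\end{lemma}

\begin{proof}
We may take $g$ real. Divide $[-1,1]^d$ into $N^d$ equal cubes, with $N=\lceil\eta^{-1/\beta}\rceil$. For each cube $Q$ meeting $S$, let $p_Q$ be the Taylor polynomial of $g$ of degree $k$ at a point of $Q\cap S$. Its coefficients are $O(1)$, and $|g-p_Q|\lesssim N^{-\beta}\leq\eta$ on $Q\cap S$.

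Each monomial of degree at most $k$ is a product of $2^n$ factors taken from $1,\xi_1,\dots,\xi_d$. Binary trees of the products \eqref{eq:mult} compute all these monomials on $[-1,1]^d$ up to $O(\eta)$, with $nL_0$ layers and size $O(\eta^{-d/\beta})$. This is done once for all cubes. Substituting the results into $p_Q$ gives a function $\tilde p_Q$ that equals $p_Q+O(\eta)$ on $[-1,1]^d$. For a suitable $M=(2/\eta)^{O(1)}$, it is bounded by $M$ on $Q$ and is $M$-Lipschitz on $\bbR^d$ for the $\ell^1$-distance.

Let $Q'=\prod_j[l_j,r_j]$ be obtained by moving each face of $Q$ inwards by $\tau=\eta^2/(2N)$. Set
\[
\lambda_Q(\xi)=\frac{2M}{\tau}\dist_{\ell^1}(\xi,Q')=\frac{2M}{\tau}\sum_{j=1}^d\big(\rho(l_j-\xi_j)+\rho(\xi_j-r_j)\big)
\]
and
\[
\tilde g=\sum_Q\big(\rho(\tilde p_Q-\lambda_Q)-\rho(-\tilde p_Q-\lambda_Q)\big).
\]
The term belonging to $Q$ equals $\tilde p_Q$ on $Q'$, and its modulus on $Q$ is at most $|\tilde p_Q|\lesssim1$. It vanishes outside the interior of $Q$, where $|\tilde p_Q|\leq M+M\dist_{\ell^1}(\cdot,Q')\leq\lambda_Q$. The sets $Q\setminus Q'$ have total volume $O(\eta^2)$, so the error bound follows. The $\lambda_Q$ are computed in parallel with the monomials, and two more layers give $\tilde g$. Each of the $O(\eta^{-d/\beta})$ cubes adds $O(1)$ weights.
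\end{proof}

\subsection{Approximation of the point evaluation}\label{ssec:main}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, and let $d\geq2$, $x_0\in D$ and $\beta=k+\gamma$ with an integer $k\geq1$ and $\gamma\in(0,1)$. Let $q=|u(\cdot;x_0)|$ for the Helmholtz problem, or $q=u(\cdot;x_0)$ for the elliptic problem with data satisfying \eqref{eq:data}. Let $B\geq\sup_{\Pd}|q|$; in particular, $B$ may be the $d$-independent constant $B_0$ in \eqref{eq:B}.

Then there are $c>0$ and $\sigma\in\bbN$ with the following property. For every $\eps\in(0,\frac12)$ there is a ReLU network $q_\eps$ with at most $(3+\lceil\log_2\beta\rceil)(4+2\beta/d)$ layers and at most $c\,\eps^{-d/\beta}$ nonzero weights, all $(\sigma,\eps)$-quantized, such that
\[
\|q_\eps-q\|_{L^2(\Pd)}\leq\eps\qquad\text{and}\qquad\|q_\eps\|_{L^\infty(\Pd)}\leq\lceil B\rceil.
\]
\end{theorem}

\begin{proof}
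Write $U=u(\cdot;x_0)$. By Propositions~\ref{prop:helm} and \ref{prop:ell}, $\|U\|_{C^{k,\gamma}(S_\delta)}\lesssim1$. On $S_\delta$ we use the tolerance
\[
\eta_\delta=\eps\,|\delta|^{-1/4}.
\]
If $\eta_\delta\leq1$, let $U_\delta$ be the network that Lemma~\ref{lem:smooth} provides for $U$ with this tolerance, preceded by the affine map $\By\mapsto\xi$. It vanishes on all other slabs. If $\eta_\delta>1$, take $U_\delta=0$, whose error is again $O(\eta_\delta)$. By \eqref{eq:coords}, the finite sum $\tilde U=\sum_\delta U_\delta$ satisfies
\begin{align*}
\|\tilde U-U\|_{L^2(\Pd)}^2&\lesssim\sum_\delta|\delta|\,\eta_\delta^2=\eps^2\sum_\delta|\delta|^{1/2}\lesssim\eps^2,\\
\operatorname{size}(\tilde U)&\lesssim\sum_\delta\eta_\delta^{-d/\beta}=\eps^{-d/\beta}\sum_\delta|\delta|^{d/(4\beta)}\lesssim\eps^{-d/\beta}.
\end{align*}
In the elliptic case put $\tilde q=\tilde U$. In the Helmholtz case put $\tilde q=\Abs_\eps\circ\,\tilde U$, so that $|\tilde q-q|\leq|\tilde U-U|+5\eps^2|\tilde U|$. Running the construction with a small constant multiple of $\eps$, we achieve $\|\tilde q-q\|_{L^2(\Pd)}\leq\eps/2$. Only slabs with $|\delta|\gtrsim\eps^4$ are used, and $\eta_\delta\gtrsim\eps$. Hence the size of $\tilde q$ and the moduli of its weights are at most $\eps^{-C}$.

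Next, round each weight towards zero to a multiple of $2^{-\sigma\lceil\log_2(1/\eps)\rceil}\leq\eps^\sigma$. Measured by the sum of the moduli of its coefficients, each affine map has norm at most $\eps^{-2C}$ and changes by at most $\eps^{\sigma-C}$. Since $\rho$ is $1$-Lipschitz and the depth is fixed, the output on $\Pd$ changes by at most $\eps^{\sigma-C'}$, with $C'$ independent of $\sigma$. For $\sigma\geq C'+2$ this is at most $\eps/2$.

Finally, compose with the two-layer network $x\mapsto\rho(x+\lceil B\rceil)-\rho(x-\lceil B\rceil)-\lceil B\rceil$. It has integer weights and projects onto $[-\lceil B\rceil,\lceil B\rceil]$, so it does not increase the error. If $\sigma$ is large enough, independently of $\eps$, all weights of the resulting network $q_\eps$ are $(\sigma,\eps)$-quantized. The number of layers is at most
\[
1+(nL_0+2)+L_0+2\leq(n+3)L_0\leq(3+\lceil\log_2\beta\rceil)(4+2\beta/d).\qedhere
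\]
\end{proof}

Running one such network per point in parallel gives the result for several points.

\begin{corollary}\label{cor:many}
Let $q$ be the vector of the quantities of interest at $x_1,\dots,x_{N_p}\in D$, and let $B$ bound all its components. Under the remaining hypotheses of Theorem~\ref{thm:main}, its conclusion holds in every component for a single network with at most $cN_p\,\eps^{-d/\beta}$ nonzero weights, where $c$ and $\sigma$ may depend on the points.
\end{corollary}

To measure the error in the Euclidean norm of $\bbR^{N_p}$, replace $\eps$ by $\eps/\sqrt{N_p}$. This affects only $c$ and $\sigma$.

\begin{remark}
Theorem~\ref{thm:main} and Corollary~\ref{cor:many} contain Corollaries~3.7 and 3.8 of \cite{S21}. The hypotheses there are those of \cite[Prop.~2.4 and 2.5]{S21}. They include Assumption~\ref{ass}, the condition $r_0\in C^{k,\gamma}$ with $k\geq1$ and $\gamma\in(0,1)$, and the condition on $f$ in \eqref{eq:data}. The constant $B$ there bounds the H\"older norms of the two pieces of $q$, and hence $\sup|q|$. The $d$-independent bound, stated there for sufficiently fast decay of the $b_j$, is supplied by \eqref{eq:B}. Finally, our bounds imply \eqref{eq:old}, because $d\leq2(d-1)$ and $3+\lceil\log_2\beta\rceil\leq\frac32(4+\lceil\log\beta\rceil)$, whether $\log$ is the binary or the natural logarithm.
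\end{remark}

\section{Conclusions}\label{sec:concl}

We have derived the approximation theorem of \cite{S21} from the geometric inequality \eqref{eq:key}, a folding network and two geometric series. Derivatives of the solution are never estimated pointwise at the interface. This is why the smoothness required of $r_0$ does not grow with $\beta$, and why, for the Helmholtz problem, a $C^1$ interface already allows every algebraic rate. The H\"older regularity of $q$ up to the singular hyperplane, stated in \cite[Prop.~2.4 and 2.5]{S21}, is neither used nor reproved. As in \cite{S21}, the exponent and the constants $c$ and $\sigma$ depend on $d$, so the theorem does not by itself explain the mild dependence on the dimension seen in the experiments of that paper.

\end{document}
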